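\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,amsthm}
\usepackage[most]{tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mh}{\mathcal{M}_{\mathrm{hot}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}

\title{POLAR+ Revisited: A Short Regret Proof for LoRA Adapter Caching and Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An edge server with $N$ LoRA adapters and room for $K$ of them in fast memory has to learn what to cache while it learns where to send each request. Li and Li showed that their algorithm \textsc{POLAR+} does so with regret $\Ot(\sigma d\sqrt{NT}+\bar B\sqrt{KT})$. Their proof follows the feedback between router and cache under a five-part cacheability assumption. We give a short proof that needs neither the feedback nor the assumption. There are finitely many caches, so the optimal ones lead the rest by a positive gap. Forced exploration alone pushes the estimation error below this gap in $T^{o(1)}$ rounds, after which the error can be absorbed into the quantity being bounded. The resulting $\sqrt T$ terms do not involve coverage, covariance, or paging costs. Under cacheability, a short extension also recovers the six-term finite-time bound of Li and Li, with explicit constants.
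\end{abstract}

\maketitle

\section{Introduction}

A language model deployed at the edge is often specialized by a library of small adapters, only a few of which fit in fast memory. Any adapter may serve a request, but one that has to be paged in adds latency. The quality of each adapter depends on the request and is revealed only through use. The server therefore faces two learning problems: a fast one, which routes requests, and a slow one, which selects the resident set.

Li and Li~\cite{polar} model this as a two-timescale linear contextual bandit and prove that their algorithm \textsc{POLAR+} has $\Ot(\sqrt T)$ regret. The apparent obstacle is that \textsc{POLAR+} forces only $\mathcal O(\log^2T)$ plays of each adapter, far too few for estimates of accuracy $T^{-1/2}$. Their proof obtains the missing samples from the router. It assumes a set of ``hot'' adapters, confines the cache to that set, shows that the router keeps playing each hot adapter, counts those plays, and extracts an independent subsample from them. This takes seven lemmas beyond the usual LinUCB analysis, and it suggests a question.

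\begin{tcolorbox}[colback=white,colframe=black!30]
\emph{Does the cache controller need the router's samples in order to reach $\sqrt T$ regret?}
\end{tcolorbox}

It does not. The controller chooses from a finite list, so it needs only a fixed accuracy, and forced exploration supplies that. This paper makes two contributions.
\begin{itemize}
\item We prove the main theorem of~\cite{polar}, for the same algorithm and benchmark, from three short lemmas and without the cacheability assumption (Theorem~\ref{thm:main}).
\item Li and Li also give a finite-time bound that is uniform over cacheable instances. We derive it from the same lemmas and one more matrix Chernoff bound (Theorem~\ref{thm:uniform}).
\end{itemize}
No lemma of~\cite{polar} is invoked. The only outside results are three standard concentration inequalities, stated in Appendix~\ref{app:main}.

\section{System Model}\label{sec:model}

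We use the model of~\cite{polar}. The library is $\M=\{1,\dots,N\}$, and a \emph{cache} is a subset of size $K\ge1$. In round $t=1,\dots,T$, where $T\ge2$, the server sees a context $x_t\in\mathbb R^d$ with $\|x_t\|_2\le1$ and picks $a_t\in\M$.

\textbf{Reward model.} The server observes $q_t=\langle\theta^\star_{a_t},x_t\rangle+\eta_t$. The unknown parameters satisfy $\|\theta_a^\star\|_2\le1$, and $\eta_t$ is $\sigma$-sub-Gaussian given the past, $x_t$, and $a_t$. Under a cache $S$, the mean reward of adapter $a$ and the best mean reward are
\begin{align*}
\mu(a;S;x)&:=\langle\theta_a^\star,x\rangle-\alpha\lambda_a\one\{a\notin S\},\\
f_S(x)&:=\max_{a\in\M}\mu(a;S;x),
\end{align*}
where $\alpha>0$ and $\lambda_a\in(0,\lambda_{\max}]$ are known. A cached adapter pays no penalty, so $f_S(x)\in[-1,1]$. Admitting an adapter to the cache costs $\gamma$.

\textbf{Benchmark and regret.} With $S_t$ the cache in force in round $t$ and $C_0,C_1,\dots$ the successive caches,
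\begin{align*}
\mathrm{Regret}(T):={}&\max_{|S|=K}\sum_{t\le T}f_S(x_t)-\sum_{t\le T}\mu(a_t;S_t;x_t)\\
&+\gamma\sum_{\ell\ge1}|C_\ell\setminus C_{\ell-1}|.
\end{align*}
For i.i.d.\ contexts, let $F(S):=\mathbb E f_S(x)$, and let $C^\dagger$ be any cache that maximizes $F$.

\section{Algorithm}\label{sec:algorithm}

We recall \textsc{POLAR+} as it is analyzed in~\cite{polar}, with exploration constant $\kappa=1$ and exact cache optimization. Fix $\lambda\ge1$ and $\delta\in(0,1)$, and set
\begin{align*}
V_{a,t}&:=\lambda I+\sum_{s<t:\,a_s=a}x_sx_s^\top,\qquad
s_{a,t}:=\sqrt{x_t^\top V_{a,t}^{-1}x_t},\\
\hat\theta_{a,t}&:=V_{a,t}^{-1}\sum_{s<t:\,a_s=a}q_sx_s,\\
\beta_t&:=\sigma\sqrt{d\log\bigl(1+\tfrac{t}{d\lambda}\bigr)+2\log\tfrac{6N}{\delta}}+\sqrt\lambda .
\end{align*}
The radius is calibrated at level $\delta/6$, the share that the proof in~\cite{polar} gives to the confidence event. (With $N/\delta$ in place of $6N/\delta$, our proofs give probability $1-2\delta$.) Write $\hat\mu_t$ for $\mu$ with each $\theta_a^\star$ replaced by $\hat\theta_{a,t}$. Epoch $\ell=0,1,\dots$ has three phases.

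\textbf{(i) Forced exploration.} Each adapter is played $m_\ell:=d(\ell+c_0)$ times in a fixed order, where $c_0:=\lceil\log(6Nd/\delta)\rceil$. Let $M_\ell:=\sum_{j\le\ell}m_j\ge d\ell^2/2$. This phase ends in round
\[
\tau_\ell:=NM_\ell+2^\ell-1\ge2^\ell .
\]

\textbf{(ii) Cache optimization.} The new cache $C_\ell$ maximizes
\[
\hat F_\ell(S):=\frac1{\tau_\ell}\sum_{t\le\tau_\ell}\max_{a\in\M}\hat\mu_{\tau_\ell+1}(a;S;x_t).
\]

\textbf{(iii) Exploitation.} In the rounds
$E_\ell:=\{t\le T:\tau_\ell<t\le\tau_\ell+2^\ell\}$,
the router plays an adapter of largest score $\hat\mu_t(a;C_\ell;x_t)+\beta_ts_{a,t}$.

The schedule is deterministic. Every epoch that begins within the horizon has $2^\ell<T$, so there are at most $L:=\lceil\log_2T\rceil$ epochs.

\section{Regret Analysis}\label{sec:analysis}

Let $\bar B:=2+\alpha\lambda_{\max}$ and
\[
w:=2\log\Bigl(\tfrac{8L}{\delta}\tbinom NK\Bigr)\le2K\log\tfrac{eN}{K}+2\log\tfrac{8L}{\delta}.
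\]
Both of our bounds contain the quantity
\begin{align*}
R_0:={}&\underbrace{2\beta_T\sqrt{2NdT\log\bigl(1+\tfrac T{d\lambda}\bigr)}}_{\text{routing}}
+\underbrace{24\sqrt{wT}}_{\text{cache concentration}}\\
&+\underbrace{K\gamma L}_{\text{switching}}
+\underbrace{\bar BNM_{L-1}}_{\text{forced exploration}} .
\end{align*}
For a target accuracy $\Delta>0$, the \emph{bootstrap epoch} $\ell_\star(\Delta)$ is the least $\ell\ge0$ with
\begin{equation}\label{eq:boot}
\sigma_{\min}M_\ell\ge\frac{32\beta_T^2}{\Delta^2}+8\log\frac{6NdL}{\delta},
\end{equation}
where $\sigma_{\min}$ comes from the first assumption of~\cite{polar}.

\begin{assumption}[i.i.d.\ regularity]\label{ass:iid}
The contexts are i.i.d., and $\mathbb E[xx^\top]\succeq\sigma_{\min}I$ with $\sigma_{\min}>0$.
\end{assumption}

As in~\cite{polar}, the notation $\Ot$ describes growth in $T$ with the problem fixed. It omits logarithmic factors and $o(\sqrt T)$ terms, and it counts $\beta_T$ as $\Ot(\sigma\sqrt d)$. The explicit inequalities below hold for every $T\ge2$.

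\subsection{Sublinear Regret without Cacheability}

Let $\Delta_F$ be the smallest positive value of $F(C^\dagger)-F(S)$ over caches $S$, and put $\Delta_F:=1$ if every cache is optimal. There are finitely many caches, so $\Delta_F>0$ in every instance. The optimal cache need not be unique.

\begin{theorem}[Sublinear regret of \textsc{POLAR+}]\label{thm:main}
Under Assumption~\ref{ass:iid}, with probability at least $1-\delta$,
\[
\mathrm{Regret}(T)\le R_0+2\cdot2^{\ell_\star(\Delta_F)}
=\Ot\bigl(\sigma d\sqrt{NT}+\sqrt{KT}\bigr).
\]
\end{theorem}

\textbf{Implications.} Since $\bar B\ge2$, this contains the main theorem of~\cite[Section~4.2]{polar}, which asserts $\Ot(\sigma d\sqrt{NT}+\bar B\sqrt{KT})$ under Assumption~\ref{ass:iid} and Assumption~\ref{ass:div} below. Here the paging costs and $\sigma_{\min}$ enter only the lower-order terms. The algorithm does not need to know $\Delta_F$.

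\textbf{Proof sketch.} Let $G_\ell:=F(C^\dagger)-F(C_\ell)$ and $\rho_\ell:=\sqrt{w/2^\ell}$. Appendix~\ref{app:main} carries out the following steps in full.

$\triangleright$ \textbf{Step 1: Reduction.} LinUCB competes with the best router for whichever cache is in force. What remains is to bound $\sum_\ell2^\ell G_\ell$.

$\triangleright$ \textbf{Step 2: Fixed accuracy.} From epoch $\ell_\star(\Delta_F)=\mathcal O(\sqrt{\log T})$ on, the forced plays make every estimate accurate to $\Delta_F/4$. Hence $G_\ell\le\Delta_F/2+2\rho_\ell$.

$\triangleright$ \textbf{Step 3: Absorption.} If $G_\ell\neq0$, then $\Delta_F\le G_\ell$, so the last inequality gives $G_\ell\le4\rho_\ell$. A geometric sum finishes the proof.

\begin{remark}[Why the coupling can be ignored]
The cache changes which samples the router collects, but every sample can only enlarge a design matrix. An accuracy guarantee obtained from the forced plays therefore survives whatever the router does.
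\end{remark}

\subsection{A Uniform Bound under Cacheability}

The bootstrap term of Theorem~\ref{thm:main} is large when a suboptimal cache is nearly optimal. The finite-time bound in~\cite[Section~4.2.1]{polar} does not depend on $\Delta_F$, so it does not follow from Theorem~\ref{thm:main}. We prove it as well.

\begin{theorem}[Uniform finite-time bound]\label{thm:uniform}
Under Assumptions~\ref{ass:iid} and~\ref{ass:div}, let
$\Delta_\star:=\min\{\Delta_{\min},\Delta_{\mathrm{cache}},\Delta_{\mathrm{dom}}\}$.
With probability at least $1-\delta$,
\[
\mathrm{Regret}(T)\le R_0+\underbrace{14\beta_T\sqrt{\frac{T}{\sigma_{\min}p_{\min}}}}_{\text{cache estimation}}
+\underbrace{4\cdot2^{\ell_\star(\Delta_\star)}}_{\text{bootstrap}} .
\]
\end{theorem}

\begin{assumption}[Cacheable diversity~\cite{polar}]\label{ass:div}
There is a set $\Mh\subseteq\M$ of at least $K$ \emph{hot} adapters with the following properties. Call a cache hot if it lies in $\Mh$. For hot $a$, let $X_a$ be the set of contexts at which $a$ is the best adapter under every hot cache. For positive constants $p_{\min},\Delta_{\min},\Delta_{\mathrm{cache}},\Delta_{\mathrm{dom}}$ and every hot $a$:
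\begin{enumerate}
\item[(i)] \textbf{Coverage:} $\Pr(x\in X_a)\ge p_{\min}$.
\item[(ii)] \textbf{Margin:} $\mu(a;S;x)\ge\mu(b;S;x)+\Delta_{\min}$ for all $x\in X_a$, all $b\ne a$, and all hot $S$.
\item[(iii)] \textbf{Full-dimensionality:} $\mathbb E[xx^\top\mid x\in X_a]\succeq\sigma_{\min}I$.
\item[(iv)] \textbf{Cache separability:} $F(C^\dagger)-F(S)\ge\Delta_{\mathrm{cache}}$ whenever $S$ is not hot.
\item[(v)] \textbf{Hot dominance:} $\alpha\lambda_b\ge2+\Delta_{\mathrm{dom}}$ for all $b\notin\Mh$.
\end{enumerate}
\end{assumption}

\textbf{Implications.} These are the six terms of Li and Li, with numerical constants and without the factor $\bar B$ in the concentration term. Their bootstrap epoch is defined by $\sigma_{\min}M_\ell\ge c\beta_T^2/\Delta_\star^2$ for an unspecified $c$. The additional summand in~\eqref{eq:boot}, of order $\log\log T$, is the sample size needed by the matrix Chernoff bound; they state a proviso of this kind inside a proof. In both analyses the bootstrap cost is exponential in the inverse gap.

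\begin{remark}[What is kept and what is removed]
The mechanism behind Theorem~\ref{thm:uniform} is that of Li and Li: hot adapters are played on their own regions, and this sharpens their estimates. Appendix~\ref{app:uniform} shortens its analysis by concentrating the matrices $\one\{x_t\in X_a\}x_tx_t^\top$ over the preceding epoch. These are independent and do not involve the algorithm. No play counts, thinned subsequences, random sample sizes, or hot-restricted utilities are needed.
\end{remark}

\section{Related Work}

\textbf{Adapter caching and routing.} The closest work is~\cite{polar}, which contains the only earlier proof known to us. The model, the algorithm, the separation of routing loss from cache loss, the union bound over caches, and the use of a bootstrap epoch all come from that paper. It uses an assumed gap to exclude caches that are not hot. Our point is that the gap $\Delta_F$, which always exists, already yields the stated rate.

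\textbf{Forced sampling.} Choosing greedily among finitely many options while sampling all of them on a sparse schedule goes back to Robbins~\cite{robbins}. Vakili, Liu, and Zhao~\cite{vakili} observe that a schedule slightly longer than logarithmic removes the need to know the gap. Theorem~\ref{thm:main} applies this principle with caches as the options. The two-level scheme behind Theorem~\ref{thm:uniform}, in which coarse forced-sample estimates lead to accurate all-sample estimates, appears in~\cite{gz,bb}.

\textbf{LinUCB with diverse contexts.} Our routing bound is the standard argument of Abbasi-Yadkori, P\'al, and Szepesv\'ari~\cite{aps}. LinUCB is known to explore for free when the optimal features span the space~\cite{hao,wu,papini}. From this line of work, in particular Papini et al.~\cite{papini}, we take the idea of comparing the design matrix with a sum that depends only on the contexts.

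\section{Conclusion}

The $\sqrt T$ regret of \textsc{POLAR+} follows from the usual LinUCB bound, a fixed amount of accuracy from forced exploration, and the finiteness of the set of caches. Cacheable diversity has a narrower role: it gives a bound that does not deteriorate when hot caches are nearly tied.

\begin{thebibliography}{99}
\bibitem{polar} S.~Li and J.~Li. POLAR: Online learning for LoRA adapter caching and routing in edge LLM serving. arXiv:2604.16583, 2026. Also listed as \emph{Learning to Cache LoRA Adapters and Route Requests for Edge LLM Serving}; our comparisons are with the text bearing the first title.
\bibitem{aps} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{NIPS}, 2312--2320, 2011.
\bibitem{bb} H.~Bastani and M.~Bayati. Online decision making with high-dimensional covariates. \emph{Operations Research} 68(1):276--294, 2020.
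\bibitem{gz} A.~Goldenshluger and A.~Zeevi. A linear response bandit problem. \emph{Stochastic Systems} 3(1):230--261, 2013.
\bibitem{hao} B.~Hao, T.~Lattimore, and C.~Szepesv\'ari. Adaptive exploration in linear contextual bandit. In \emph{AISTATS}, 2020. arXiv:1910.06996.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58:13--30, 1963.
\bibitem{papini} M.~Papini, A.~Tirinzoni, M.~Restelli, A.~Lazaric, and M.~Pirotta. Leveraging good representations in linear contextual bandits. In \emph{ICML}, 2021. arXiv:2104.03781.
\bibitem{robbins} H.~Robbins. Some aspects of the sequential design of experiments. \emph{Bull. Amer. Math. Soc.} 58:527--535, 1952.
\bibitem{tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12(4):389--434, 2012.
\bibitem{vakili} S.~Vakili, K.~Liu, and Q.~Zhao. Deterministic sequencing of exploration and exploitation for multi-armed bandit problems. \emph{IEEE J. Sel. Topics Signal Process.} 7(5):759--767, 2013.
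\bibitem{wu} W.~Wu, J.~Yang, and C.~Shen. Stochastic linear contextual bandits with diverse contexts. In \emph{AISTATS}, 2020. arXiv:2003.02681.
\end{thebibliography}

\appendix

\section{Notation Summary}

\begin{center}\small
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$M_\ell$ & forced plays per adapter through epoch $\ell$\\
$\tau_\ell$ & rounds completed when $C_\ell$ is chosen; $\tau_\ell\ge2^\ell$\\
$E_\ell$ & exploitation rounds of epoch $\ell$; $|E_\ell|\le2^\ell$\\
$G_\ell$ & cache gap $F(C^\dagger)-F(C_\ell)\in[0,2]$\\
$g_t$ & routing loss $f_{C_\ell}(x_t)-\mu(a_t;C_\ell;x_t)$, for $t\in E_\ell$\\
$\rho_\ell$ & sampling error $\sqrt{w/2^\ell}$\\
\bottomrule
\end{tabular}
\end{center}

In the proofs, $\ell$ ranges over the epochs with $\tau_\ell<T$. These have $2^\ell<T$, so
\begin{equation}\label{eq:geom}
\sum_\ell2^{\ell/2}\le(2+\sqrt2)\sqrt T .
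\end{equation}

\section{Proof of Theorem~\ref{thm:main} (Sublinear Regret)}\label{app:main}

We use three published inequalities.

\textbf{(T1) Confidence ellipsoid}~\cite[Theorem~2]{aps}. Let $y_t=\langle\theta,z_t\rangle+\eta_t$ with $\|\theta\|_2\le1$. Suppose that, for some filtration, $z_t$ is predictable and $\eta_t$ is adapted and conditionally $\sigma$-sub-Gaussian. With probability at least $1-\delta'$, at all times the ridge estimate $\hat\theta$ and the matrix $V=\lambda I+\sum z_tz_t^\top$ satisfy
\[
\|\hat\theta-\theta\|_V\le\sigma\sqrt{\log(\det V/\lambda^d)+2\log(1/\delta')}+\sqrt\lambda .
\]

\textbf{(T2) Hoeffding's inequality}~\cite{hoeffding}. A sum of $n$ independent variables in $[-1,1]$ differs from its mean by more than $\sqrt{wn}$ with probability at most $2e^{-w/2}$.

\textbf{(T3) Matrix Chernoff bound}~\cite[Theorem~1.1, at relative deviation $1/2$]{tropp}. Let $Y_t$ be independent $d\times d$ matrices with $0\preceq Y_t\preceq I$ and $\sum\mathbb EY_t\succeq mI$. Then $\sum Y_t\succeq(m/2)I$ with probability at least $1-de^{-m/8}$.

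\smallskip
Fix $\Delta>0$ and write $\ell_\star=\ell_\star(\Delta)$.

\begin{lemma}[Good event]\label{lem:event}
Under Assumption~\ref{ass:iid}, the following hold together with probability at least $1-5\delta/6$.
\begin{enumerate}
\item[(a)] $\|\hat\theta_{a,t}-\theta_a^\star\|_{V_{a,t}}\le\beta_t$ for all $a$ and $t$.
\item[(b)] $\bigl|\sum_{t\in J}(f_S(x_t)-F(S))\bigr|\le\sqrt{w|J|}$ for every cache $S$ and every $J$ of the form $\{1,\dots,\tau_\ell\}$ or $E_\ell$.
\item[(c)] $\|\hat\theta_{a,t}-\theta_a^\star\|_2\le\Delta/4$ and $\beta_ts_{a,t}\le\Delta/4$ for all $a$ and all $\tau_{\ell_\star}<t\le T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The AM--GM inequality for eigenvalues gives
\begin{equation}\label{eq:det}
\det V_{a,t}\le\det V_{a,t+1}\le\lambda^d\bigl(1+\tfrac t{d\lambda}\bigr)^d .
\end{equation}
Apply (T1) to each $a$ with $z_t=\one\{a_t=a\}x_t$ and $\delta'=\delta/(6N)$. The total failure probability is at most $\delta/6$.

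(b) There are at most $2L\binom NK$ pairs $(S,J)$, all deterministic. By (T2), the failure probability is at most $4L\binom NKe^{-w/2}=\delta/2$.

(c) Assume $\tau_{\ell_\star}<T$, since otherwise the claim is empty. Let $P_a$ be the sum of $x_tx_t^\top$ over the first $M_{\ell_\star}$ forced rounds of $a$. These rounds are fixed in advance. By (T3) and~\eqref{eq:boot}, $P_a\succeq(4\beta_T/\Delta)^2I$ for all $a$, except with probability at most $\delta/6$. For $t>\tau_{\ell_\star}$ we have $V_{a,t}\succeq P_a$. The first claim now follows from (a), and the second from $\|x_t\|_2\le1$.
\end{proof}

\begin{lemma}[Reduction to cache gaps]\label{lem:reduce}
On the good event, $g_t\le2\beta_ts_{a_t,t}$ in every exploitation round, and
\[
\mathrm{Regret}(T)\le R_0+\sum_\ell2^\ell(G_\ell-5\rho_\ell).
\]
\end{lemma}

\begin{proof}
\emph{Step 1 (Routing).} By (a) and Cauchy--Schwarz, the score of each adapter $a$ exceeds its mean reward by an amount in $[0,2\beta_ts_{a,t}]$. Since $a_t$ has the largest score, $g_t\le2\beta_ts_{a_t,t}$. Each round $t$, forced or not, multiplies $\det V_{a_t,t}$ by $1+s_{a_t,t}^2$, and $s_{a_t,t}\le1$ because $\lambda\ge1$. Using $z\le2\log(1+z)$ on $[0,1]$ and~\eqref{eq:det},
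\[
\sum_{t\le T}s_{a_t,t}^2\le2\sum_{a}\log\frac{\det V_{a,T+1}}{\lambda^d}
\le2Nd\log\bigl(1+\tfrac T{d\lambda}\bigr).
\]
By Cauchy--Schwarz, the sum of $g_t$ over exploitation rounds is at most the routing term of $R_0$.

\emph{Step 2 (Caching).} Let $C^\star$ be the best cache in hindsight. A round $t\in E_\ell$ contributes $g_t+f_{C^\star}(x_t)-f_{C_\ell}(x_t)$ to the regret. Part (b) holds for all caches, so it applies to $C^\star$ and $C_\ell$. Since $F(C^\star)\le F(C^\dagger)$,
\begin{align*}
\sum_{t\in E_\ell}\bigl(f_{C^\star}(x_t)-f_{C_\ell}(x_t)\bigr)
&\le|E_\ell|G_\ell+2\sqrt{w|E_\ell|}\\
&\le2^\ell(G_\ell-5\rho_\ell)+7\sqrt{w2^\ell}.
\end{align*}
By~\eqref{eq:geom}, the terms $7\sqrt{w2^\ell}$ sum to at most $24\sqrt{wT}$.

\emph{Step 3 (Overheads).} There are at most $NM_{L-1}$ forced rounds, each with regret at most $\bar B$ under any cache. There are at most $L$ cache updates, each costing at most $K\gamma$.
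\end{proof}

\begin{lemma}[Gap of the selected cache]\label{lem:plug}
Suppose that, for $S\in\{C^\dagger,C_\ell\}$ and all $\|x\|_2\le1$,
\[
\Bigl|\max_{a\in\M}\hat\mu_{\tau_\ell+1}(a;S;x)-f_S(x)\Bigr|\le\varepsilon .
\]
Then $G_\ell\le2\varepsilon+2\rho_\ell$ on the good event. In particular, on that event,
\begin{equation}\label{eq:key}
G_\ell\le\Delta/2+2\rho_\ell\qquad\text{for all }\ell\ge\ell_\star .
\end{equation}
\end{lemma}

\begin{proof}
By (b) and $\tau_\ell\ge2^\ell$, both caches satisfy $|\hat F_\ell(S)-F(S)|\le\varepsilon+\rho_\ell$. The first claim follows because $\hat F_\ell(C_\ell)\ge\hat F_\ell(C^\dagger)$. For $\ell\ge\ell_\star$, part (c) shows that every estimated reward is within $\Delta/4$ of the true one. The same then holds for the maxima, so we may take $\varepsilon=\Delta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\Delta=\Delta_F$, work on the good event, and let $\ell\ge\ell_\star$. Either $G_\ell=0$, or $G_\ell\ge\Delta_F$ and~\eqref{eq:key} gives $G_\ell\le G_\ell/2+2\rho_\ell$. In both cases $G_\ell\le4\rho_\ell$. Only the epochs before $\ell_\star$ can therefore contribute positively to the sum in Lemma~\ref{lem:reduce}, and
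\[
\mathrm{Regret}(T)\le R_0+\sum_{\ell<\ell_\star}2\cdot2^\ell\le R_0+2\cdot2^{\ell_\star}.
\]
For the rate, $M_\ell\ge d\ell^2/2$ and~\eqref{eq:boot} give
\[
\ell_\star\le1+\sqrt{\frac{64\beta_T^2/\Delta^2+16\log(6NdL/\delta)}{d\sigma_{\min}}}
=\mathcal O\bigl(\sqrt{\log T}\bigr),
\]
so $2^{\ell_\star}=T^{o(1)}$. The switching and forced-exploration terms are $\mathcal O(\log^2T)$. The remaining two terms of $R_0$ are $\Ot(\sigma d\sqrt{NT})$ and $\Ot(\sqrt{KT})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:uniform} (Uniform Bound)}\label{app:uniform}

\begin{proof}
Take $\Delta=\Delta_\star$ and put $\nu:=\sigma_{\min}p_{\min}$. For hot $a$ and $\ell>\ell_\star$, with $P_a$ as in the proof of Lemma~\ref{lem:event}, let
\[
W_{a,\ell}:=P_a+\sum_{t\in E_{\ell-1}}\one\{x_t\in X_a\}\,x_tx_t^\top .
\]
The summands come from distinct, deterministic rounds, so they are independent. Also $|E_{\ell-1}|=2^{\ell-1}$, because $\tau_\ell<T$. By Assumption~\ref{ass:iid} and conditions (i) and (iii),
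$\mathbb EW_{a,\ell}\succeq(\sigma_{\min}M_{\ell_\star}+\nu2^{\ell-1})I$.
By (T3) and~\eqref{eq:boot},
\begin{equation}\label{eq:W}
W_{a,\ell}\succeq\nu2^{\ell-2}I
\end{equation}
fails with probability at most $\delta/(6NL)$ for each pair $(a,\ell)$. Hence the good event and all the bounds~\eqref{eq:W} hold together with probability at least $1-\delta$. On this event we show that
\begin{equation}\label{eq:claim}
G_\ell\le5\rho_\ell+\frac{4\beta_T}{\sqrt{\nu2^\ell}}\qquad\text{for all }\ell>\ell_\star .
\end{equation}

\emph{Step 1 (Hot caches).} If $\Delta\le6\rho_\ell$, then~\eqref{eq:key} already gives~\eqref{eq:claim}. Otherwise $2\rho_\ell<2\rho_{\ell-1}=2\sqrt2\,\rho_\ell<\Delta/2$, and~\eqref{eq:key} gives $G_{\ell-1},G_\ell<\Delta$. By (iv), the caches $C_{\ell-1}$, $C_\ell$, and $C^\dagger$ are hot.

\emph{Step 2 (Hot estimates).} Let $a$ be hot. For $t\in E_{\ell-1}$, Lemma~\ref{lem:reduce} and (c) give $g_t\le\Delta/2<\Delta_{\min}$. By (ii), $x_t\in X_a$ then forces $a_t=a$. Thus $V_{a,\tau_\ell+1}\succeq W_{a,\ell}$, and (a) with~\eqref{eq:W} yields
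\[
\|\hat\theta_{a,\tau_\ell+1}-\theta_a^\star\|_2\le\varepsilon:=\frac{2\beta_T}{\sqrt{\nu2^\ell}} .
\]

\emph{Step 3 (Other adapters).} Under a hot cache, a cached adapter has mean reward at least $-1$. By (v), an adapter outside $\Mh$ has mean reward at most $-1-\Delta$. By (c), estimation moves each reward by at most $\Delta/4$. Both the true and the estimated maximum are therefore attained in $\Mh$, so they differ by at most $\varepsilon$. Lemma~\ref{lem:plug} now gives~\eqref{eq:claim}.

\emph{Step 4 (Collecting terms).} In Lemma~\ref{lem:reduce}, use $G_\ell\le2$ for $\ell\le\ell_\star$ and~\eqref{eq:claim} for $\ell>\ell_\star$. By~\eqref{eq:geom},
\begin{align*}
\mathrm{Regret}(T)&\le R_0+4\cdot2^{\ell_\star}+\frac{4\beta_T}{\sqrt\nu}\sum_\ell2^{\ell/2}\\
&\le R_0+4\cdot2^{\ell_\star}+14\beta_T\sqrt{T/\nu}.\qedhere
\end{align*}
\end{proof}

\end{document}
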